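# Necessary and Sufficient Conditions for Universal Denoising of Uncountable Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Frey, Manton and Zhu showed that an i.i.d. signal can be denoised with vanishing total regret under the self-information loss, without knowledge of the source or the channel, if the joint law belongs to a countable family whose members are determined by their noisy marginals. We remove countability and find the condition that takes its place. We treat families whose noisy marginals are piecewise finite-dimensional and locally contiguous. These include all countable families, all families with a finite noisy alphabet, and all families whose noisy marginals lie in a regular parametric model. Vanishing total regret is possible if and only if the family is a countable union of closed sets on which passing to the noisy marginal preserves Hellinger distances to first order. Whenever any denoiser achieves it, so does a Bayes mixture with a fixed prior. We also characterize when the limiting regret can be made arbitrarily small, which is a strictly weaker property. When the joint laws are finite-dimensional as well, we determine the minimax regret at every sequence length up to an additive constant.

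## I. Introduction

A denoiser that knows neither the source nor the channel must learn how the noiseless and noisy signals are related from the noisy signal alone. Frey, Manton and Zhu [1] proved that this can be asymptotically free. If the joint law lies in a known countable family whose members have distinct noisy marginals, then the total self-information regret of a Bayes mixture tends to zero. For smooth families, they found that the total regret of the mixture tends to a constant that is in general positive. They suggested that countable and continuous families differ fundamentally.

In this work, we consider the question that these results leave open: *for which families does some denoiser have vanishing total regret under every member?* Cardinality does not decide the answer. There are families with continuum many different posteriors for which the total regret vanishes. There are also compact, identifiable binary families for which every denoiser has unbounded regret. What matters is how the distance between nearby joint laws compares with the distance between their noisy marginals.

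### A. Prior Work

*a) Universal denoising:* Universal denoising for a known discrete channel is due to Weissman et al. [2], and channel uncertainty was studied in [3]. The closest work is [1], which adapts the mixture method of universal prediction [4]. Its main result, [1, Theorem 2], is the theorem on countable families described above. It includes the bound $\exp(-\sqrt T)$ at sequence length $T$ when the family and the noisy alphabet are finite.

*b) Regret under logarithmic loss:* The constant in [1, Theorem 3] is half the logarithm of a ratio of Fisher determinants. It follows from the expansion of Clarke and Barron [5] and was obtained earlier, for latent variable estimation, by Yamazaki [6]. Komaki [7] relates minimax conditional prediction on finite spaces to conditional mutual information. Haussler and Opper [8] bound unconditional redundancy by Hellinger entropy, and Theorem 3 below is a conditional counterpart of such bounds. We know of no earlier characterization of vanishing total regret for uncountable families.

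*c) Methods from statistics and analysis:* Countable closed covers, with priority given to the earliest piece, appear in the testing criterion of Dembo and Peres [9]. Differentiation along such covers is known as composite differentiation [10]. Our converse uses the contiguity argument behind the poor local behavior of Hodges' estimator. Vovk [11] surveys that subject and proves a related countability theorem. Our upper bounds on mixtures use the shell decomposition of [12], [13] and Walker's square-root argument [14]. Our priors are assembled from the doubling measures of Vol'berg and Konyagin [15].

### B. Contributions and Outline

Under the assumptions stated with each result, we establish the following.

- We give a necessary and sufficient condition for vanishing total regret and show that a mixture with a fixed prior attains it (Theorem 1). For countable families, the condition reduces to that of [1].
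- We characterize when the limiting regret can be made arbitrarily small (Theorem 2). The infimum zero need not be attained, even for binary signals.
- We determine the minimax regret, and all attainable pointwise regret bounds, up to additive constants (Theorem 3).
- With a suitable prior, we extend the bound $\exp(-\sqrt T)$ to all consistent countable families and improve it to any subexponential rate (Proposition 1).

Section II introduces the problem, Section III states the results, and Section IV gives examples. The theorems are proved in the Appendix.

### C. Notation

Logarithms are natural, and $D$ is Kullback–Leibler divergence. The Hellinger distance is defined by $h^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the convexity of $h^2$, the inequalities $h^2\le D$ and $h^2\le\|P-Q\|_1\le 2h$, and

$$1-\tfrac12h^2(P^T,Q^T)=\big(1-\tfrac12h^2(P,Q)\big)^T. \tag{1}$$

In particular, $h^2(P^T,Q^T)\le Th^2(P,Q)$. We write $PK$ for the joint law formed from a marginal $P$ and a kernel $K$, and note that $h(PK,QK)=h(P,Q)$.

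A pseudometric space is *$M$-doubling* if, for every $r>0$, each subset of diameter at most $2r$ is a union of at most $M$ sets of diameter at most $r$. It is *doubling* if this holds for some $M$. Subsets of an $M$-doubling set are $M$-doubling, and its closure is $M^2$-doubling.

## II. The Denoising Problem

**Problem 1.** *(i.i.d. denoising).* The noiseless alphabet $\mathcal X$ is a standard Borel space, and the noisy alphabet $\tilde{\mathcal X}$ is any measurable space. Let $\Theta$ be a set of laws of $(X,\tilde X)$. For a joint law $\theta$, we write $P_\theta$ for the law itself, $\tilde P_\theta$ for its noisy marginal, and $K_\theta$ for a fixed version of the conditional law of $X$ given $\tilde X$. A *denoiser* is a sequence of Markov kernels $q_T$ from $\tilde{\mathcal X}^T$ to $\mathcal X^T$. Its *total regret* is

$$R_T(\theta):=D\big(P_\theta^T\,\|\,\tilde P_\theta^Tq_T\big).$$

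For countable $\mathcal X$, this is the regret under the self-information loss in [1]. It also controls bounded losses. If a loss takes values in $[0,T\ell_{\max}]$, then by Pinsker's inequality an estimate that is Bayes for $q_T$ has per-component regret

$$\bar R\le\ell_{\max}\sqrt{2R_T(\theta)}, \tag{2}$$

as in the proof of [1, Theorem 1].

A *prior* is a finite nonzero Borel measure $w$ on a Hellinger-separable set of joint laws. Its *mixture denoiser* is the conditional law of $X^T$ given $\tilde X^T$ under $\int P_\theta^T\,w(d\theta)$. This is the scheme of [1]. It does not depend on the normalization of $w$.

We compare two distances,

$$h(\theta,\theta'):=h(P_\theta,P_{\theta'}),\qquad \tilde h(\theta,\theta'):=h(\tilde P_\theta,\tilde P_{\theta'})\le h(\theta,\theta').$$

Their closed balls are $B(\theta,r)$ and $\tilde B(\theta,r)$. A subset of $\Theta$ is called *closed* if it is closed in $(\Theta,\tilde h)$. The consistency condition of [1] reads

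$$\tilde h(\theta,\theta')=0\ \Rightarrow\ h(\theta,\theta')=0\qquad(\theta,\theta'\in\Theta). \tag{3}$$

We use two assumptions. Both concern only the noisy marginals, and the kernels $K_\theta$ are unrestricted.

- **(A1)** *(Piecewise finite dimension).* $\Theta$ is a countable union of sets that are doubling for $\tilde h$.
- **(A2)** *(Piecewise contiguity).* $\Theta$ is a countable union of closed sets $G$ with the following property. If $\theta,\theta_n\in G$, $T_n\to\infty$, and $T_n\tilde h^2(\theta,\theta_n)$ is bounded, then $\tilde P_\theta^{T_n}(E_n)\to0$ implies $\tilde P_{\theta_n}^{T_n}(E_n)\to0$ for all events $E_n$.

**Remark 1.** *(Scope of the assumptions).* Both assumptions hold in each of the following cases.

1. $\Theta$ is countable. Take as pieces the sets of members with a common noisy marginal.
2. $\tilde{\mathcal X}$ is finite. Then $\tilde h$ is a Euclidean distance between vectors of square roots, which gives (A1). For (A2), take the members whose noisy marginal has a given support, with all masses on it at least $1/k$. On this closed set, the $\chi^2$-divergence between noisy marginals is at most $4k\tilde h^2$. The likelihood ratios in (A2) therefore have bounded second moments.
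3. The noisy marginals lie in a model indexed by an open subset of $\mathbb R^d$ that is continuously differentiable in quadratic mean, with nonsingular Fisher information. The parametrization is bi-Lipschitz on small compact balls, and contiguity follows from local asymptotic normality [16, Theorem 7.2 and Lemma 6.4].

## III. Denoising with Uncountable Families

### A. Necessary and sufficient conditions for vanishing regret

**Definition 1.** *(Local isometry).* A set $F\subseteq\Theta$ is *locally isometric* if for every $\theta\in F$ and $\varepsilon>0$ there is $r>0$ such that

$$h(\theta,\theta')\le(1+\varepsilon)\,\tilde h(\theta,\theta') \tag{4}$$

for all $\theta'\in F\cap\tilde B(\theta,r)$.

**Theorem 1.** *(Vanishing total regret).* Under (A1) and (A2), the following are equivalent.

1. Some denoiser satisfies $R_T(\theta)\to0$ for every $\theta\in\Theta$.
2. Some denoiser satisfies $\|P_\theta^T-\tilde P_\theta^Tq_T\|_1\to0$ for every $\theta\in\Theta$.
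3. $\Theta$ is a countable union of closed, locally isometric sets.
4. There is a prior on the Hellinger closure of $\Theta$, independent of $T$, whose mixture denoiser satisfies $R_T(\theta)\to0$ for every $\theta\in\Theta$.

If $(\Theta,h)$ is $\sigma$-compact, the prior can be chosen on $\Theta$ itself. The implication $3\Rightarrow4$ does not require (A2).

A closed set contains every member at $\tilde h$-distance zero from one of its points, so Item 3 implies (3). Conversely, under (3), singletons are closed and locally isometric. For countable $\Theta$, Item 3 is therefore exactly the condition of [1]. By (2), the conclusion of [1, Theorem 2] that $\bar R\to0$ for bounded losses also extends to the families in Item 3.

The proof is in Appendices B and C, and we outline it here. For sufficiency, we put a doubling measure on each piece and damp it near all earlier pieces. The posterior then concentrates on the first piece containing $\theta$, within distance $O(T^{-1/2})$ of $\theta$. There, (4) forces the joint and noisy likelihood ratios to agree asymptotically. The prior mass at scales below $T^{-1/2}$ makes the logarithms of the mixtures uniformly integrable, even if distinct members have infinite divergence.

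For necessity, a denoiser that is accurate at $\theta$ must, by contiguity, give nearly the same answer under all laws within distance $a/\sqrt T$ of $\theta$, for every fixed $a$. It can remain moderately accurate under those laws only if their kernels agree with $K_\theta$ to first order.

### B. Necessary and sufficient conditions for arbitrarily small regret

**Theorem 2.** *(Arbitrarily small total regret).* Under (A1), the following are equivalent.

1. For every $\delta>0$, some denoiser satisfies $\limsup_TR_T(\theta)\le\delta$ for every $\theta\in\Theta$.
2. For every $\varepsilon>0$, $\Theta$ is a countable union of closed sets on each of which (4) holds for all pairs.

When these hold, the denoiser in Item 1 can be chosen as a mixture whose prior is independent of $T$ and lives on the Hellinger closure of $\Theta$.

Here the cover may depend on $\varepsilon$. Example 1 shows that this makes the condition strictly weaker than that of Theorem 1. If (A1) holds but (A2) fails, the condition of Theorem 1 is sufficient for vanishing regret and that of Theorem 2 is necessary. We do not give an exact criterion for vanishing regret in that case.

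### C. Bounded and growing regret

The next result does not assume (3). For a nonempty $F\subseteq\Theta$, define

$$\Phi_T(F):=\log\sup\big\{|S|:\ S\subseteq F,\ \ \tilde h(\theta,\theta')\le T^{-1/2}<h(\theta,\theta')\text{ for all distinct }\theta,\theta'\in S\big\}.$$

This counts laws that are separated at scale $T^{-1/2}$ although their noisy marginals are not.

**Theorem 3.** *(Regret up to an additive constant).*

1. If $F$ is $M$-doubling for both $h$ and $\tilde h$, then for every $T\ge1$,
$$\Big|\inf_{q_T}\sup_{\theta\in F}R_T(\theta)-\Phi_T(F)\Big|\le C(M).$$
The upper bound is achieved by a mixture whose prior on $F$ depends on $T$.
2. Suppose $\Theta$ is a countable union of sets that are doubling for both distances, and let $(\psi_T)$ be any nonnegative sequence. Some denoiser satisfies $\sup_T(R_T(\theta)-\psi_T)<\infty$ for every $\theta\in\Theta$ if and only if $\Theta$ is a countable union of sets $F$ with $\sup_T(\Phi_T(F)-\psi_T)<\infty$.

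The proof is in Appendix D. If both alphabets are finite, the theorem applies to every family, and the constant depends only on the alphabet sizes. The choice $\psi_T=0$ characterizes bounded regret. The resulting condition is a piecewise form of the regularity of maps studied by David and Semmes [17].

### D. Rates for countable $\Theta$

**Proposition 1.** *(Every subexponential rate is attainable).* Let $\Theta$ be countable and satisfy (3), and let $0\le a_T=o(T)$. There is a prior on $\Theta$ whose mixture denoiser satisfies $R_T(\theta)=O(e^{-a_T})$ for every $\theta$. If $\Theta$ is finite, every prior of full support gives exponential decay.

*Proof.* Enumerate $\Theta$ as $\theta_1,\theta_2,\dots$, with weights $w_i>0$. The joint mixture is at least $w_jP_{\theta_j}^T$. Using $\log(1+x)\le\sqrt x$, subadditivity of the square root, and (1), we get

$$R_T(\theta_j)\le\mathbb E_{\theta_j}\log\Big(1+\sum_{i\ne j}\frac{w_i}{w_j}\frac{d\tilde P_{\theta_i}^T}{d\tilde P_{\theta_j}^T}\Big)\le\sum_{i\ne j}\sqrt{\frac{w_i}{w_j}}\;e^{-T\tilde h^2(\theta_i,\theta_j)/2},$$

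where the derivatives are those of the absolutely continuous parts. This settles the finite case.

In general, let $\delta_i:=\min_{j<i}\tilde h(\theta_i,\theta_j)>0$ for $i\ge2$, and choose $w_1=1$ and

$$\sqrt{w_i}=2^{-i}\min\Big\{1,\ \inf_Te^{T\delta_i^2/2-a_T}\Big\}>0.$$

The terms with $i>j$ sum to at most $e^{-a_T}/\sqrt{w_j}$. The finitely many others decay exponentially. ∎

Taking $a_T=T^{2/3}$ in (2) shows that the total regret $T\bar R$ also vanishes for bounded per-component losses.

## IV. Examples

### A. Binary signals

**Example 1.** Let $S\subseteq[\frac14,\frac34]$ and $f:S\to[\frac14,\frac34]$. For $t\in S$, let $\tilde X\sim\mathrm{Bernoulli}(t)$ and $X=\tilde X\oplus N$, where $N\sim\mathrm{Bernoulli}(f(t))$ is independent of $\tilde X$.

All these families satisfy (3), (A1) and (A2). With absolute constants,

$$\tilde h\asymp|t-t'|,\qquad h^2-\tilde h^2\asymp|f(t)-f(t')|^2.$$

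Vanishing regret is thus possible exactly when $S$ has a countable cover by relatively closed sets along which $f$ has derivative zero. Arbitrarily small regret is possible exactly when, for every $\varepsilon$, it has a countable cover by relatively closed sets on which $f$ is $\varepsilon$-Lipschitz.

Let $\mathcal C$ be the set of points $t=\frac14+\sum_{i\ge1}b_i3^{-i}$ with $b_i\in\{0,1\}$. Put $\rho(t,t')=3^{-i}$ if the digits first differ at position $i$, and $\rho(t,t)=0$. Then $\rho$ is a metric comparable to $|t-t'|$. Four different behaviors occur.

*a) Vanishing regret:* Let $S=\mathcal C$ and $f(t)=\frac14+\sum_ib_i4^{-i}$. Then $|f(t)-f(t')|=o(\rho(t,t'))$, so a fixed prior on the family has vanishing total regret everywhere. Since $f$ is injective, the family has continuum many different posteriors.

*b) Arbitrarily small regret that cannot vanish:* Let $S=\mathcal C$, let $a_1,a_2,\dots$ be distinct and dense in $\mathcal C$, and put

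$$f(t)=\tfrac14+\sum_{n\ge1}4^{-n}\rho(t,a_n).$$

On a cylinder set that avoids $a_1,\dots,a_N$, the first $N$ terms are constant, so $f$ is $4^{-N}$-Lipschitz for $\rho$. These cylinders and $N$ singletons cover $\mathcal C$. Hence the condition of Theorem 2 holds.

On the other hand, for $t$ close to $a_n$,

$$f(t)-f(a_n)\ge\Big(4^{-n}-\sum_{m>n}4^{-m}\Big)\rho(t,a_n)=\tfrac23\,4^{-n}\rho(t,a_n).$$

By Baire's theorem, every countable closed cover of $\mathcal C$ has a member that contains a neighborhood of some $a_n$. So no denoiser has vanishing regret on this family.

*c) Bounded regret that cannot be arbitrarily small:* Let $f(t)=t$ and let $S$ be any uncountable set. Then $\Phi_T$ is bounded, so the minimax regret is bounded. For $\varepsilon<1$, a set on which $f$ is $\varepsilon$-Lipschitz has at most one point. The condition of Theorem 2 therefore fails.

*d) Unbounded regret:* Let $S=[\frac14,\frac34]$ and $0<\alpha<1$. Let $f$ be continuous, with oscillation comparable to $r^\alpha$ on every subinterval of length $r$. Suitable Weierstrass functions have this property [18, Chapter 11]. Counting separated values of $f$ over an interval of length comparable to $T^{-1/2}$ gives

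$$\Phi_T(F)=\tfrac{1-\alpha}2\log T+O(1)$$

for every $F$ that is dense in some interval. Every countable cover has such a member, by Baire's theorem. Hence a bound $\psi_T$ is attainable in the sense of Theorem 3 exactly when $\psi_T\ge\frac{1-\alpha}2\log T-O(1)$.

### B. Necessity of a dimension assumption

Without (A1), local isometry is not sufficient. The following example uses Shamir's secret sharing [19].

**Example 2.** For $k\ge1$, let $T_k=16^k$ and let $\mathbb F_k$ be a finite field with at least $2T_k$ elements. A parameter is a sequence of polynomials $g_k$ over $\mathbb F_k$ of degree at most $T_k$, in which the coefficient $b_k$ of degree $T_k$ is $0$ or $1$. Let $\tilde X=(k,U,g_k(U))$, where $k$ has probability $2^{-k}$ and $U$ is uniform on $\mathbb F_k$. Independently, let $X\sim\mathrm{Bernoulli}(\frac14+\sum_kb_k4^{-k})$.

Distinct polynomials at level $k$ agree on at most half of $\mathbb F_k$. If two parameters first differ at level $k$, then $\tilde h^2\ge2^{-k}$ and $h^2-\tilde h^2=O(16^{-k})$. So the whole family is locally isometric.

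Now draw all coefficients independently and uniformly, and let $T=T_k$. The values of $g_k$ at up to $T_k$ distinct points are uniform, whatever $b_k$ is. Thus $b_k$ is independent of $(\tilde X^T,(b_i)_{i\neq k})$. The two values of $b_k$ give Bernoulli parameters that differ by $T^{-1/2}$, and hence laws of $X^T$ at Hellinger distance at least an absolute constant $c>0$. Any output of the denoiser is at distance at least $c/2$ from one of them. The average of $h^2(P_\theta^T,\tilde P_\theta^Tq_T)$ over $\theta$ is therefore at least $c^2/8$ for every $k$. By bounded convergence, Item 2 of Theorem 1 fails.

## Appendix

### A. Bounds on mixture likelihood ratios

Fix the true law $\theta$, and let $\mathbb E$ and $\mathbb P$ refer to $P_\theta^T$. A Hellinger-separable set of laws is dominated by a probability measure and admits jointly measurable densities. We fix such densities for $\theta$ and the set carrying the prior, and obtain the noisy densities by integrating out $x$.

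Let $L(\theta')$ and $\tilde L(\theta')$ be the likelihood ratios of $\theta'$ to $\theta$ based on $(X^T,\tilde X^T)$ and on $\tilde X^T$, respectively. Then

$$\mathbb E[L\mid\tilde X^T]\le\tilde L,\qquad\mathbb E\tilde L\le1. \tag{5}$$

For a finite measure $\nu$, put $Z_T(\nu)=\int L\,d\nu$ and $\tilde Z_T(\nu)=\int\tilde L\,d\nu$. By (5) and Jensen's inequality,

$$\mathbb E\sqrt{Z_T(\nu)}\le\mathbb E\sqrt{\tilde Z_T(\nu)}\le\sqrt{|\nu|}, \tag{6}$$

where $|\nu|$ is the total mass. If $Z_T(w)>0$ almost surely, the mixture denoiser of $w$ has regret

$$R_T(\theta)=\mathbb E\log\frac{\tilde Z_T(w)}{Z_T(w)}. \tag{7}$$

**Lemma 1.** *(Upper tails).*

(a) Let $\nu$ be carried by a set at $\tilde h$-distance at least $r$ from $\theta$ that is a union of $N$ sets of $\tilde h$-diameter at most $r/2$. Then
$$\mathbb E\sqrt{\tilde Z_T(\nu)}\le\sqrt{N|\nu|}\;e^{-Tr^2/8}.$$

(b) Let $\mu$ be carried by a set that is $M$-doubling for $\tilde h$. Suppose $\mu(\tilde B(\theta,2^kT^{-1/2}))\le mA^k$ for all integers $k\ge0$. Let $\mu^{(n)}$ be the restriction of $\mu$ to the complement of $\tilde B(\theta,2^nT^{-1/2})$. Then
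$$\mathbb E\sqrt{\tilde Z_T(\mu^{(n)})/m}\le\gamma_n,\qquad\mathbb E\sqrt{\tilde Z_T(\mu)/m}\le1+\gamma_0,$$
where $\gamma_n:=\sum_{k\ge n}\sqrt{M^3A^{k+1}}\,e^{-4^k/8}$ tends to zero.

*Proof.* (a) By taking relative closures and removing overlaps, we may assume that the $N$ sets are measurable and disjoint. By subadditivity of the square root and Cauchy–Schwarz, it suffices to treat $N=1$.

Given $\tilde X^{t-1}$ with $\tilde Z_{t-1}>0$, the ratio $\tilde Z_t/\tilde Z_{t-1}$ is the likelihood ratio at $\tilde X_t$ of a mixture of noisy marginals from the set. By convexity of $h^2$, this mixture is within $r/2$ of any one of those marginals. It is therefore at least $r/2$ from $\tilde P_\theta$. Hence

$$\mathbb E\big[\tilde Z_t^{1/2}\,\big|\,\tilde X^{t-1}\big]\le(1-r^2/8)\,\tilde Z_{t-1}^{1/2}.$$

This also holds when $\tilde Z_{t-1}=0$. Iterating from $\tilde Z_0=|\nu|$ proves (a).

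(b) Within the carrier, the shell $2^kT^{-1/2}<\tilde h(\theta,\cdot)\le2^{k+1}T^{-1/2}$ has mass at most $mA^{k+1}$. It is a union of $M^3$ sets of diameter at most $2^{k-1}T^{-1/2}$. Apply (a) to each shell and (6) to the central ball, and sum. ∎

**Lemma 2.** *(Lower tails).* Suppose $\mu(B(\theta,2^{-k}T^{-1/2}))\ge mA^{-k}$ for all integers $k\ge0$, where $m>0$ and $A\ge1$. Then

$$\mathbb P\big(Z_T(\mu)<mA^{-k}/4\big)\le4^{1-k}.$$

In particular, the negative part of $\log(Z_T(\mu)/m)$ has second moment bounded in terms of $A$ alone. The same holds with $\tilde B$ and $\tilde Z_T$ in place of $B$ and $Z_T$.

*Proof.* Let $Q$ be the normalized $\mu$-mixture of the laws $P_{\theta'}^T$ over the $k$th ball. By (1) and convexity, $h^2(P_\theta^T,Q)\le4^{-k}$. On the stated event, the likelihood ratio $W$ of $Q$ to $P_\theta^T$ is below $1/4$, so $(1-\sqrt W)^2>1/4$. Since $\mathbb E(1-\sqrt W)^2\le4^{-k}$, Markov's inequality gives the bound. The noisy case is identical. ∎

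### B. Proof of sufficiency in Theorems 1 and 2

We first bound the regret at one point. In this appendix, doubling, diameters and continuity refer to $\tilde h$.

**Lemma 3.** *(Regret on an almost isometric set).* For all $M,A\ge1$ and $\delta>0$ there is $\varepsilon\in(0,1]$ with the following property. Suppose that:

- $F$ is an $M$-doubling, $h$-compact set of joint laws, $h\le2\tilde h$ on $F\times F$, and $\theta\in F$;
- $\mu$ is a probability measure on $F$ with $0<\mu(\tilde B(\theta,2r))\le A\mu(\tilde B(\theta,r))$ for all $r>0$;
- $w=\varphi\mu+\nu$, where $\varphi\ge0$ is bounded and continuous with $\varphi(\theta)>0$, and the finite measure $\nu$ satisfies

$$\mathbb E\sqrt{\tilde Z_T(\nu)/m_T}\to0,\qquad m_T:=\mu(\tilde B(\theta,T^{-1/2})). \tag{8}$$

If (4) holds for all $\theta'\in F$ sufficiently near $\theta$, then the mixture denoiser of $w$ satisfies $\limsup_TR_T(\theta)\le\delta$.

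*Proof.* Rescale $w$ so that $\varphi(\theta)=1$. Put $U=Z_T(\mu)/m_T$ and $V=Z_T(w)/m_T$, and define $\tilde U,\tilde V$ likewise.

*Step 1: reduction to $\mu$.* Lemma 1(b) applies to $\mu$ with $m=m_T$. Since $h\le2\tilde h$ on $F$, both versions of Lemma 2 apply with $m=m_T/A$. Together with (6), they give

$$\mathbb E(\log U)^2+\mathbb E(\log\tilde U)^2\le C, \tag{9}$$

where $C$ depends only on $M$ and $A$.

For large $T$, the variables $\log V$ and $\log\tilde V$ are also bounded in $L^2$. Their positive parts are controlled by (8) and the boundedness of $\varphi$. Their negative parts are controlled by Lemma 2, because eventually $\varphi\ge1/2$ on $F\cap\tilde B(\theta,T^{-1/2})$.

For fixed $n$, the function $\varphi$ tends to $1$ uniformly on $F\cap\tilde B(\theta,2^nT^{-1/2})$, a set of $\mu$-mass at most $A^nm_T$. By (6), (8) and Lemma 1(b),

$$\limsup_T\mathbb E|V-U|^{1/2}\le(1+\sup\varphi)^{1/2}\gamma_n.$$

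Since $n$ is arbitrary, $V-U\to0$ in probability, and likewise $\tilde V-\tilde U\to0$. By (9), the differences of the logarithms also tend to zero in probability. They are uniformly integrable, so (7) gives

$$R_T(\theta)=\mathbb E\log(\tilde U/U)+o(1). \tag{10}$$

*Step 2: a single alternative.* Fix $\theta'$. Write $L=\tilde L\kappa$, with $\kappa=0$ where $\tilde L=0$, and put $W=\tilde L^{1/2}(1-\sqrt\kappa)^2$. By (5), $\mathbb E[\kappa\mid\tilde X^T]\le1$. With both distances evaluated at $(\theta,\theta')$, identity (1) gives

$$\mathbb EW\le2\,\mathbb E\tilde L^{1/2}-2\,\mathbb EL^{1/2}=2(1-\tilde h^2/2)^T-2(1-h^2/2)^T\le T(h^2-\tilde h^2).$$

Moreover, $|L-\tilde L|^{1/2}=\tilde L^{1/8}\,W^{1/4}\,(L^{1/2}+\tilde L^{1/2})^{1/2}$. Hölder's inequality with exponents $2,4,4$ yields

$$\mathbb E|L-\tilde L|^{1/2}\le\big(4T(h^2-\tilde h^2)\big)^{1/4}. \tag{11}$$

*Step 3: discretization.* Fix integers $n,l\ge0$. Partition $F\cap\tilde B(\theta,2^nT^{-1/2})$ into at most $M^{n+l+1}$ Borel cells of diameter at most $2^{-l}T^{-1/2}$. Choose $\theta_i$ in cell $i$, and let $b_i$ be the $\mu$-mass of that cell divided by $m_T$. Then $\sum_ib_i\le A^n$. For $\theta'$ in cell $i$,

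$$\mathbb E|L(\theta')-L(\theta_i)|\le\|P_{\theta'}^T-P_{\theta_i}^T\|_1\le2\sqrt T\,h(\theta',\theta_i)\le2^{2-l},$$

and the same bound holds for $\tilde L$. Therefore

$$\mathbb E\Big|U-\sum_ib_iL(\theta_i)\Big|^{1/2}\le\gamma_n+(A^n2^{2-l})^{1/2},$$

and similarly with tildes.

For large $T$, (4) holds at every $\theta_i$, so $T(h^2-\tilde h^2)\le3\varepsilon4^n$ there. By (11),

$$\mathbb E|U-\tilde U|^{1/2}\le\zeta:=2\gamma_n+2(A^n2^{2-l})^{1/2}+M^{n+l+1}A^{n/2}(12\varepsilon4^n)^{1/4}.$$

*Step 4: conclusion.* Let $0<\beta\le1/2$. Outside the event $\{U<\beta\}\cup\{|U-\tilde U|>\beta^2\}$, we have $|\log(\tilde U/U)|\le2\beta$. This event has probability at most $C/(\log\beta)^2+\zeta/\beta$. By (9), (10) and Cauchy–Schwarz,

$$\limsup_TR_T(\theta)\le2\beta+\Big(2C\big(C/(\log\beta)^2+\zeta/\beta\big)\Big)^{1/2}.$$

Choosing $\beta$, $n$, $l$ and $\varepsilon$ in this order makes the right side at most $\delta$. These choices depend only on $M$, $A$ and $\delta$. ∎

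We use the following form of the Vol'berg–Konyagin theorem [15]; see also the construction in [20]. *Every nonempty compact $M$-doubling metric space carries a Borel probability measure such that every ball has positive mass, and doubling the radius multiplies the mass by at most a constant $A(M)$.*

**Lemma 4.** *(Construction of the prior).* Let $\Theta=\bigcup_jF_j$, where $F_j$ is nonempty, closed and $M_j$-doubling, and $h\le2\tilde h$ on $F_j\times F_j$. Let $\bar F_j$ be its $h$-closure among all joint laws. Then $\bar F_j$ is compact and carries a probability measure $\mu_j$ with doubling constant $A(M_j^2)$.

Moreover, there is a prior $w$ on $\bigcup_j\bar F_j$ with the following property. If $\theta\in\Theta$ and $j$ is the least index with $\theta\in F_j$, then $w=\varphi\mu_j+\nu$, with $\varphi$ and $\nu$ as in Lemma 3.

*Proof.* The inequalities $\tilde h\le h\le2\tilde h$ extend to $\bar F_j$. This set is $h$-complete and $M_j^2$-doubling. It is also bounded, hence totally bounded, and so it is compact in both metrics. The Vol'berg–Konyagin theorem provides $\mu_j$.

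Let $N_i(r)$ be the least number of sets of diameter at most $r/2$ that cover $\bar F_i$. It grows at most polynomially in $1/r$, so

$$c_i:=4^{-i}\min\Big\{1,\ \inf_{0<r\le1}\frac{e^{1/r}}{N_i(r)}\Big\}>0.$$

Put $\varphi_1=1$. For $i\ge2$, put

$$\varphi_i(\theta'):=\exp\Big(-\frac1{\tilde h(\theta',F_1\cup\dots\cup F_{i-1})}\Big),$$

with value zero when the distance is zero. Define $w:=\sum_ic_i\varphi_i\mu_i$.

Fix $\theta$ and its least index $j$. The earlier pieces are closed and do not contain $\theta$, so they and their closures are at positive distance from $\theta$. Thus $\varphi:=c_j\varphi_j$ is positive at $\theta$. It remains to verify (8) for $\nu:=\sum_{i\ne j}c_i\varphi_i\mu_i$.

Let $r=T^{-1/4}$. For large $T$, the ball $\tilde B(\theta,r)$ misses $\bar F_i$ for all $i<j$. For $i>j$, we have $\varphi_i\le e^{-1/r}$ on this ball, because $\theta\in F_j$. So $\nu(\tilde B(\theta,r))\le e^{-1/r}$. Apply (6) inside the ball and Lemma 1(a) to each summand of $\nu$ outside it:

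$$\mathbb E\sqrt{\tilde Z_T(\nu)}\le e^{-1/(2r)}+\sum_i\sqrt{c_iN_i(r)}\,e^{-Tr^2/8}\le e^{-T^{1/4}/2}+e^{T^{1/4}/2-T^{1/2}/8}.$$

The doubling property bounds $\mu_j(\tilde B(\theta,T^{-1/2}))$ below by a positive multiple of a power of $1/T$. This proves (8). ∎

Under (A1), taking closures and subdividing shows that $\Theta$ has a countable cover by closed doubling sets with diameters below any prescribed positive number. We use this fact repeatedly.

*Proof of Theorem 1, $3\Rightarrow4$.* Let $F$ be closed and locally isometric, and define

$$F^{(n)}:=\{\theta\in F:\ h(\theta,\theta')\le2\tilde h(\theta,\theta')\text{ for all }\theta'\in F\text{ with }\tilde h(\theta,\theta')<1/n\}.$$

These sets cover $F$. To see that they are closed, let $\theta_k\in F^{(n)}$ and $\theta\in\Theta$ with $\tilde h(\theta_k,\theta)\to0$. Then $\theta\in F$, and local isometry at $\theta$ gives $h(\theta_k,\theta)\to0$. If $\theta'\in F$ and $\tilde h(\theta,\theta')<1/n$, the defining inequality holds for $(\theta_k,\theta')$ eventually, and it passes to the limit.

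Intersect each $F^{(n)}$ with the members of a countable cover by closed doubling sets of diameter less than $1/n$. Doing this for every piece $F$ gives a cover $(F_j)$ as in Lemma 4, whose members are still locally isometric. Let $w$ be the resulting prior.

Fix $\theta\in\Theta$ and its least index $j$. By continuity, for every $\varepsilon>0$, inequality (4) holds for all $\theta'\in\bar F_j$ near $\theta$. Lemma 3 therefore applies for every $\delta>0$, and $R_T(\theta)\to0$.

Finally, suppose $(\Theta,h)$ is $\sigma$-compact. Since Item 3 implies (3), $\tilde h$ is a metric on $\Theta$, and $h$-compact subsets are closed. Intersect the $F_j$ with a countable cover by such subsets before applying Lemma 4. The new pieces are $h$-compact, so they equal their closures and $w$ lives on $\Theta$. ∎

*Proof of Theorem 2, $2\Rightarrow1$.* Fix $\delta>0$ and cover $\Theta$ by closed $M_i$-doubling sets $G_i$. Let $\varepsilon_i$ be given by Lemma 3 for $M_i^2$, $A(M_i^2)$ and $\delta$. Intersect $G_i$ with the members of the cover that Item 2 provides for $\varepsilon_i$. The resulting pieces satisfy the hypotheses of Lemma 4. On the closure of each piece from $G_i$, inequality (4) holds with $\varepsilon_i$. Lemmas 3 and 4 give a prior with $\limsup_TR_T(\theta)\le\delta$ for every $\theta$. ∎

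### C. Proof of necessity in Theorems 1 and 2

For a given denoiser, put $\eta_T(\theta):=h(P_\theta^T,\tilde P_\theta^Tq_T)$. Then $\eta_T^2\le R_T$, and Item 2 of Theorem 1 is equivalent to $\eta_T\to0$ pointwise. This proves $1\Rightarrow2$ in that theorem, and $4\Rightarrow1$ is immediate. The triangle inequality gives

$$h(P_\theta^T,P_{\theta'}^T)\le\eta_T(\theta)+\eta_T(\theta')+h(\tilde P_\theta^T,\tilde P_{\theta'}^T). \tag{12}$$

**Lemma 5.** *(Sets of uniform accuracy are closed).* Let $0<\delta\le1/2$, and suppose $\limsup_T\eta_T(\theta)<\delta$ for every $\theta\in\Theta$. Then the sets

$$E_N:=\{\theta\in\Theta:\eta_T(\theta)\le\delta\text{ for all }T\ge N\}$$

are closed and cover $\Theta$, and (3) holds.

*Proof.* The covering property is clear. Let $\theta_n\in E_N$ and $\theta\in\Theta$ with $\tilde h(\theta_n,\theta)\to0$. For every sufficiently large fixed $T$, (12) gives $\limsup_nh(P_\theta^T,P_{\theta_n}^T)\le1$. By (1),

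$$\liminf_n\big(1-h^2(\theta,\theta_n)/2\big)\ge2^{-1/T}.$$

Letting $T\to\infty$ shows that $h(\theta,\theta_n)\to0$. Constant sequences give (3). Since $|\eta_T(\theta)-\eta_T(\theta_n)|\le2\sqrt T\,h(\theta,\theta_n)$ for every $T$, we also get $\theta\in E_N$. ∎

*Proof of Theorem 1, $2\Rightarrow3$.* Apply Lemma 5 with $\delta=1/2$. It suffices to show that $F=E_N\cap G$ is locally isometric for every $N$ and every set $G$ from (A2). By (3), we need only consider $\theta,\theta_n\in F$ with $0<d_n:=\tilde h(\theta,\theta_n)\to0$.

Fix $a>0$ and put $T=T_n=\lceil a/d_n^2\rceil$. The function

$$\tilde x^T\mapsto h^2\big(K_\theta^T(\cdot\mid\tilde x^T),\,q_T(\cdot\mid\tilde x^T)\big)$$

is bounded by $2$, and its mean under $\tilde P_\theta^T$ is $\eta_T^2(\theta)\to0$. By (A2), its mean under $\tilde P_{\theta_n}^T$ also tends to zero. That is,

$$h\big((\tilde P_{\theta_n}K_\theta)^T,\ \tilde P_{\theta_n}^Tq_T\big)\to0.$$

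For large $n$ we have $\eta_T(\theta_n)\le1/2$, and hence $h((\tilde P_{\theta_n}K_\theta)^T,P_{\theta_n}^T)\le1$.

Put $k_n:=h(\tilde P_{\theta_n}K_\theta,P_{\theta_n})$. By (1), $e^{-Tk_n^2/2}\ge1/2$ for large $n$, so $\limsup_nk_n^2/d_n^2\le(2\log2)/a$. The ratio $k_n/d_n$ does not depend on $a$, so it tends to zero. Finally,

$$h(\theta,\theta_n)\le h(\tilde P_\theta K_\theta,\tilde P_{\theta_n}K_\theta)+k_n=d_n+o(d_n).$$

Thus $F$ is locally isometric. ∎

*Proof of Theorem 2, $1\Rightarrow2$.* Fix $\varepsilon>0$ and put $g(x)=(2-2e^{-x^2/2})^{1/2}$. Choose $0<\delta\le1/2$ with $2\delta<g(1+\varepsilon)-g(1)$. Take a denoiser with $\limsup_TR_T\le\delta^2/2$ everywhere, and apply Lemma 5.

Suppose $E_N$ contains a sequence of pairs that violate (4) and whose $\tilde h$-distances $d_n$ tend to zero. By (3), $d_n>0$. Applying (12) and (1) with $T=\lceil d_n^{-2}\rceil$ gives $g(1+\varepsilon)\le2\delta+g(1)$ in the limit, a contradiction.

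Hence there is $r_N>0$ such that (4) holds for all pairs in $E_N$ with $\tilde h<r_N$. Intersecting each $E_N$ with a countable closed cover of $\tilde h$-diameters less than $r_N$ gives the required cover. ∎

### D. Proof of Theorem 3

Put $r=T^{-1/2}$ and $\Phi=\Phi_T(F)$. In Item 1, $\Phi$ is finite because $F$ is totally bounded for $h$. Constants $C$ depend only on $M$.

*Upper bound in Item 1.* For $k\ge0$, let $S_k$ be a maximal subset of $F$ whose pairwise $h$-distances exceed $2^{-k}r$. Define

$$w:=\sum_{k\ge0}(2M)^{-k}\sum_{\theta'\in S_k}\delta_{\theta'}, \tag{13}$$

where $\delta_{\theta'}$ is a unit point mass. By maximality, $w(B(\theta,2^{-k}r))\ge(2M)^{-k}$ for every $\theta\in F$.

A subset of $F$ with $\tilde h$-diameter at most $r$ is covered by at most $e^\Phi$ balls of $h$-radius $r$, centered at a maximal separated subset. Each such ball contains at most $M^{k+1}$ points of $S_k$. The subset therefore has $w$-mass at most $2Me^\Phi$. By the doubling property for $\tilde h$, the measure $w$ is finite and

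$$w(\tilde B(\theta,2^kr))\le2M^2e^\Phi M^k.$$

Lemma 1(b) and Jensen's inequality give $\mathbb E\log\tilde Z_T(w)\le\Phi+C$. Lemma 2 gives $\mathbb E\log Z_T(w)\ge-C$. By (7), $R_T(\theta)\le\Phi+2C$ for every $\theta\in F$.

*Lower bound in Item 1.* Let $S$ attain the supremum that defines $\Phi$, and let the true parameter $V$ be uniform on $S$. The average regret is minimized by the mixture denoiser of this prior, for which it equals a conditional mutual information. Thus every denoiser satisfies

$$\max_{\theta\in S}R_T(\theta)\ge I(V;X^T\mid\tilde X^T)=\Phi-I(V;\tilde X^T)-H(V\mid X^T,\tilde X^T). \tag{14}$$

We show that both subtracted terms are bounded.

Apply construction (13) to $(S,\tilde h)$ in place of $(F,h)$. Since $S$ has $\tilde h$-diameter at most $r$, the $k$th net has at most $M^k$ points, and the total mass is at most $2$. Let $\tilde Q$ be the corresponding normalized mixture of noisy product laws. The noisy version of Lemma 2 gives $D(\tilde P_\theta^T\|\tilde Q)\le C$ for every $\theta\in S$. Hence $I(V;\tilde X^T)\le C$.

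Next, $H(V\mid X^T,\tilde X^T)$ is the average over $\theta\in S$ of

$$\mathbb E\log\sum_{\theta'\in S}L(\theta')\le2\log\sum_{\theta'\in S}\mathbb E\sqrt{L(\theta')}\le2\log\sum_{\theta'\in S}e^{-Th^2(\theta,\theta')/2}.$$

The ball $B(\theta,2^kr)$ contains at most $M^{k+1}$ points of $S$. The last sum is therefore at most $M+\sum_{k\ge0}M^{k+2}e^{-4^k/2}$. Substituting both bounds into (14) proves Item 1.

*Item 2.* Let $(G_i)$ be a cover of $\Theta$ by sets that are doubling for both distances. Given a denoiser with the stated property, the sets

$$G_i\cap\{\theta:R_T(\theta)\le\psi_T+n\text{ for all }T\},\qquad i,n\in\mathbb N,$$

cover $\Theta$. By Item 1, $\Phi_T-\psi_T$ is bounded above for each nonempty one.

Conversely, intersect the given cover with $(G_i)$, which does not increase $\Phi_T$. Enumerate the nonempty pieces as $F_1,F_2,\dots$, with repetition if necessary. Item 1 provides denoisers $q^{(j)}$ with regret at most $\psi_T+C_j$ on $F_j$ for all $T$. Then $q_T:=\sum_j2^{-j}q_T^{(j)}$ has regret at most $\psi_T+C_j+j\log2$ on $F_j$. ∎
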